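# Gossiping with Binary Freshness Metric: The Value of Timestamps and Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a Poisson source and $n$ gossiping end-nodes with unequal freshness requirements. Every node, including the source, pushes updates at rate at most $\lambda$ at all times and may split this rate arbitrarily over directed links. The source information changes at rate $\rho\lambda$. We compare fixed link rates, rates that depend on the age of the packet, and rates chosen with instantaneous feedback about which nodes are fresh. For each class and every $\rho>0$, we determine the achievable binary freshness vectors up to a factor that depends only on $\rho$.

The largest gain of age-dependent rates over fixed rates changes form at $\rho=1/2$ and at $\rho=1$. It is bounded for $\rho<1/2$, of order $\sqrt{\log\log n}$ at $\rho=1/2$, of order $(\log n)^{2\rho-1}$ for $1/2<\rho<1$, and bounded again for $\rho\ge1$. The largest gain of feedback over fixed rates is of order $(\log n)^\rho$ for $\rho<1$ and bounded for $\rho\ge 1$.

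## I. Introduction

Many networks exist to keep their users informed about a changing source. Age of information [1] measures how old a user's copy is. Binary freshness [2] measures the fraction of time during which the copy is current. In a gossip network [3], users relay their copies to one another, so each user's freshness depends on how all the others spend their update rates.

Bastopcu, Buyukates and Ulukus [4] introduced binary freshness to gossip networks. Let $\rho$ be the ratio of the source's change rate to a node's update rate. They found that the freshness of a node in the fully connected network scales as $n^{-\rho}$, $(\log n)/n$ and $1/n$ for $\rho<1$, $\rho=1$ and $\rho>1$, respectively. We ask how far these results can be improved under the same per-node budget when some nodes need more freshness than others.

The closest later work is by Hasan and Arafa [5]. Their rate-changing gossip addresses only stale nodes, and they compute its freshness exactly in symmetric and clustered networks. In the fully connected network, their formula has the same order as the result of [4]. For version age, [6] bounds the age of individual nodes through first passage percolation, [7] studies clusters, and [8] tunes the source rates for the worst node. Constant version age is possible if nodes pool their rates [9] or slice files [10], but our model allows neither. None of these works determines which freshness vectors are achievable.

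We determine these vectors, up to factors depending only on $\rho$, for fixed rates, for *timed* rates that depend on the packet's age, and for rates chosen with feedback. Table I gives the order of the largest factor by which one class can outperform another. The scalings of [4] cannot be improved when all nodes are treated equally. With unequal requirements, feedback gives an unbounded gain exactly when $\rho<1$. Timestamps alone give an unbounded gain exactly when $1/2\le\rho<1$.

**Table I.** Order of the largest gain, for fixed $\rho$ and $n\to\infty$.

| | Timed over fixed | Feedback over timed | Feedback over fixed |
|---|---|---|---|
| $0<\rho<1/2$ | $1$ | $(\log n)^{\rho}$ | $(\log n)^\rho$ |
| $\rho=1/2$ | $\sqrt{\log\log n}$ | $\sqrt{\log n/\log\log n}$ | $\sqrt{\log n}$ |
| $1/2<\rho<1$ | $(\log n)^{2\rho-1}$ | $(\log n)^{1-\rho}$ | $(\log n)^\rho$ |
| $\rho\ge1$ | $1$ | $1$ | $1$ |

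Our upper bounds hold for every topology, while our constructions use directed links and nonuniform rates. We borrow the mean-field bound for epidemics (see [11]) and the additive functionals of branching random walks [12]. To separate fixed rates from timed rates, we prove a Kraft-type inequality, based on the fact that fixed rates cannot confine deliveries to a short range of ages.

## II. Freshness in Arbitrarily Connected Networks

The source is node $0$ and the end-nodes are $1,\dots,n$. We choose the time unit so that $\lambda=1$. New versions are generated as a Poisson process of rate $\rho$. A node is *fresh* if it holds the current version, and the source is always fresh. Node $i$ sends its packet to end-node $j$ with intensity $\lambda_{ij}$, and $j$ keeps the newer version. We require $\sum_j\lambda_{ij}\le1$ for every $i\geq 0$ at all times.

We consider three nested classes of policies.

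- **Fixed.** The links are independent Poisson processes with constant rates, as in [4, Thm. 1].
- **Timed.** Packets carry timestamps and nodes have synchronized clocks. A node holding a packet of age $t$ uses predetermined rates $\lambda_{ij}(t)$. Thus, each version spreads over independent, inhomogeneous Poisson links.
- **Feedback.** The rates may depend on the entire history of the fresh set since the current version was generated.

Follow one version from its generation at time $0$, ignoring later versions. Let $T_i$ be the time at which node $i$ receives it, and let $p_i(t)=\mathbb P(T_i\le t)$. In steady state, the age of the current version is exponential with rate $\rho$. Hence, as in [5], the average freshness of node $i$ is
$$F_i=\int_0^\infty \rho e^{-\rho t}p_i(t)\,dt=\mathbb E[e^{-\rho T_i}].\tag{1}$$

Let $Y(t)$ count the fresh nodes, including the source. It jumps by one at rate at most $Y(t)$, so
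$$\mathbb E[Y(t)]\le e^t,\qquad \mathbb E[Y(t)(Y(t)+1)]\le 2e^{2t}.\tag{2}$$

Logarithms are natural unless a base is shown. The symbols $\lesssim$, $\gtrsim$ and $\Theta$ hide positive constants that depend only on $\rho$. Define
$$a_k=\prod_{j=1}^k\frac{j}{j+\rho}=\Theta(k^{-\rho}).$$
The average of $a_1,\dots,a_n$ is the freshness found in [5, Lemma 3] for equal source and gossip rates. Lemma 1 is the node-by-node form of that calculation.

**Lemma 1.** *Under every policy, any $k$ end-nodes have total freshness at most $a_1+\dots+a_k$. Some feedback policy has $F_i=a_i$ for all $i$.*

**Proof:** Let $\tau_j$ be the $j$th smallest arrival time among the end-nodes, with $\tau_0=0$. After $\tau_{j-1}$, the next arrival has intensity at most $j$, so $\mathbb E[e^{-\rho\tau_j}]\le a_j$. The sum of $e^{-\rho T_i}$ over any $k$ end-nodes is at most $\sum_{j\le k}e^{-\rho\tau_j}$. If all fresh nodes address the stale node of smallest index, then $T_j=\tau_j$ and the intensity is exactly $j$. ∎

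To describe unequal requirements, let $L=\lfloor\log_2n\rfloor+1$ and divide the nodes into blocks
$$B_\ell=\{i\le n:2^\ell\le i<2^{\ell+1}\},\qquad \ell=0,\dots,L-1.$$
An *allocation* is a vector $(x_0,\dots,x_{L-1})$ with $x_\ell\ge0$ and $\sum_\ell x_\ell\le1$. We associate a function on $[0,1]$ with each class:
$$\phi_{\rm fixed}(x)=x,\qquad 
\phi_{\rm timed}(x)=\begin{cases}x,&\rho<1/2,\\ x\log(e/x),&\rho=1/2,\\ x^{(1-\rho)/\rho},&1/2<\rho<1,\end{cases}\qquad 
\phi_{\rm feedback}(x)=1.$$
Each is nonnegative, nondecreasing and concave. In particular, $\phi(cx)\ge c\,\phi(x)$ for $0\le c\le1$.

Theorems 1 and 2 below characterize the achievable freshness vectors.

**Theorem 1.** *Let $0<\rho<1$. Fix one of the three classes, and let $\phi$ be its function.*

*(a) For every policy in the class, with nodes labeled so that $F_1\ge\dots\ge F_n$, there is an allocation such that*
$$F_i\lesssim\big(\phi(x_\ell)/i\big)^\rho\qquad\text{for all }\ell\text{ and }i\in B_\ell.$$

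*(b) For every allocation, there is a policy in the class such that*
$$F_i\gtrsim\big(\phi(x_\ell)/i\big)^\rho\qquad\text{for all }\ell\text{ and }i\in B_\ell.$$

**Theorem 2.** *For $\rho\ge1$, the three classes agree up to constant factors.*

*(a) Let $\rho=1$. Every policy satisfies $\sum_{i\le k}F_i\le\log(k+1)$ for all $k$. If $f_1\ge\dots\ge f_n\ge0$ satisfies the same inequalities, then some fixed network has $F_i\ge f_i/128$ for all $i$.*

*(b) Let $\rho>1$. Every policy satisfies $\sum_iF_i\le1/(\rho-1)$. If $f_i\geq0$ and $\sum_if_i\le1$, then some fixed network has $F_i\ge f_i/(1+\rho)$ for all $i$.*

The feedback case of Theorem 1 follows from Lemma 1, since $iF_i\le\sum_{j\le i}a_j\lesssim i^{1-\rho}$ for a sorted vector. Section IV proves the timed case, except that part (b) for $\rho<1/2$ follows from the fixed case. Section V proves the fixed case and Theorem 2.

## III. Sample Freshness Evaluations

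First, suppose that all nodes matter equally. By Lemma 1, the average freshness under any policy is at most $\frac1n\sum_{k\le n}a_k$. This is of order $n^{-\rho}$, $(\log n)/n$ or $1/n$, matching [4, Thm. 4] in all three regimes.

Second, we compare the classes over all requirements. The *gain* of a class $\mathcal A$ over a subclass $\mathcal B$ is the infimum of the numbers $\Gamma$ with the following property: for every freshness vector $F$ achievable in $\mathcal A$, some policy in $\mathcal B$ gives each node $i$ freshness at least $F_i/\Gamma$.

**Corollary 1.** *For fixed $\rho$ and $n\to\infty$, the gains have the orders in Table I.*

**Proof:** Every gain is at least $1$, since the largest possible $F_1$ is $a_1$ in each class. Theorem 2 therefore settles $\rho\ge1$.

For $\rho<1$, let $R=\phi_{\mathcal A}(1/L)/\phi_{\mathcal B}(1/L)$. The table lists the order of $R^\rho$.

Given an allocation $x$, define the allocation $x'_\ell=(x_\ell+1/L)/2$. The ratio $\phi_{\mathcal A}/\phi_{\mathcal B}$ is nonincreasing, and it is at most $2R$ at $1/(2L)$. Thus,
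$$\phi_{\mathcal A}(x_\ell)\le2\phi_{\mathcal A}(x'_\ell)\le4R\,\phi_{\mathcal B}(x'_\ell).$$
By Theorem 1, the gain is $\lesssim R^\rho$.

Conversely, class $\mathcal A$ achieves $F_i\gtrsim(\phi_{\mathcal A}(1/L)/i)^\rho$ for all $i$. Suppose a policy in $\mathcal B$ meets these decreasing requirements within a factor $\Gamma$. Then so does its sorted freshness vector. Its allocation in Theorem 1(a) has some $x_\ell\le1/L$, which gives $\Gamma\gtrsim R^\rho$. ∎

Third, let $\rho<1$ and give the nodes the Zipf weights $i^{-(1-\rho)}$. The sum of $1/i$ over a full block lies in $[1/2,1]$, and $\phi^\rho$ is concave. Hence, Theorem 1 and the rearrangement inequality give
$$\sup\sum_i i^{-(1-\rho)}F_i=\Theta\big(L\,\phi(1/L)^\rho\big).$$
For example, at $\rho=3/4$ the fully connected network achieves $\Theta(1)$. The best fixed network achieves $\Theta((\log n)^{1/4})$, the best timed policy $\Theta((\log n)^{3/4})$, and the best feedback policy $\Theta(\log n)$.

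## IV. Freshness in Timed Gossip Networks

The threshold $\rho=1/2$ has a simple informal explanation. Suppose a block of $N$ nodes may waste a fraction $x$ of the network's growth on duplicate deliveries. We can direct a fraction $x$ of the traffic to the block until it fills, at age $\log(N/x)$. This gives freshness about $x^\rho N^{-\rho}$. Alternatively, we can direct all traffic to it briefly, at age $\log(xN)$. This reaches only a fraction $x$ of the block and gives freshness about $x^{1-\rho}N^{-\rho}$. The second option is better when $\rho>1/2$.

### A. Upper Bound

Lemma 2 bounds the total waste. Its first step is a form of the mean-field bound for epidemics; compare [11].

**Lemma 2.** *Every timed policy satisfies $\sum_{i=1}^n\int_0^\infty e^{-t}p_i(t)^2\,dt\le2$.*

**Proof:** Let $T_j^{(i)}\ge T_j$ be the arrival time at $j$ when node $i$ is deleted. We have $T_i>t$ exactly when no link $j\to i$ fires during $[T_j^{(i)},t]$. These links are independent of the times $T_j^{(i)}$. By Jensen's inequality,
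$$1-p_i(t)=\mathbb E\exp\Big(-\sum_{j\ne i}\int_0^t\lambda_{ji}(u)\mathbf 1\{T_j^{(i)}\le u\}\,du\Big)\ge\exp\Big(-\sum_{j\ne i}\int_0^t\lambda_{ji}(u)p_j(u)\,du\Big).$$
Use $-\log(1-p)\ge p+p^2/2$, sum over $i$, and apply the rate budgets to obtain
$$\sum_{i=1}^n\Big(p_i(t)+\tfrac12p_i(t)^2\Big)\le\int_0^t\Big(1+\sum_{j=1}^np_j(u)\Big)du.$$
Multiply by $e^{-t}$ and integrate over $t\geq0$. The terms linear in $p$ cancel, leaving the claim. ∎

**Proof of Theorem 1(a), timed class:** Let $D_\ell=\{i:2^{\ell-1}<i\le2^\ell\}$. These sets are disjoint. For $i\in B_\ell$, we have $|D_\ell|\ge i/4$, and every node of $D_\ell$ has freshness at least $F_i$. By Lemma 2,
$$x_\ell=\frac12\sum_{j\in D_\ell}\int_0^\infty e^{-t}p_j(t)^2\,dt$$
is an allocation.

Fix $\ell$ and write $x=x_\ell$ and $N=|D_\ell|$. If $x=0$, then $F_i=0$ on $B_\ell$, so assume $x>0$. Let $\bar p$ be the average of $p_j$ over $D_\ell$, with $\bar p(t)=0$ for $t<0$. By (2) and convexity,
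$$\bar p(t)\le\min\{1,e^t/N\},\qquad\int e^{-t}\bar p(t)^2\,dt\le2x/N.$$
Split the integral in (1) at $t_1\le t_2$, and apply the Cauchy–Schwarz inequality to the middle part. For $i\in B_\ell$,
$$F_i\le\frac{\rho\, e^{(1-\rho)t_1}}{(1-\rho)N}+\rho\Big(\frac{2x}{N}\int_{t_1}^{t_2}e^{(1-2\rho)t}\,dt\Big)^{1/2}+e^{-\rho t_2}.$$
We choose the splitting points as follows.

- For $\rho<1/2$, taking $(e^{t_1},e^{t_2})=(0,N/x)$ gives $F_i\lesssim(x/N)^\rho$.
- For $\rho=1/2$, taking $(e^{t_1},e^{t_2})=(xN,N/x)$ gives $F_i\lesssim\sqrt{x\log(e/x)/N}$.
- For $1/2<\rho<1$, taking $(e^{t_1},e^{t_2})=(xN,\infty)$ gives $F_i\lesssim x^{1-\rho}N^{-\rho}$.

Since $N\ge i/4$, these are the required bounds. ∎

### B. Fully Connected Networks with Delivery Windows

Our timed policy gossips uniformly, except that it favors each block during one window of ages.

**Proof of Theorem 1(b), timed class, $1/2\le\rho<1$:** Replace $x_\ell$ by
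$$\frac1{11}\Big((3/4)^\ell+\sum_k(3/4)^{|\ell-k|}x_k\Big).$$
This is again an allocation, and no entry shrinks by more than a factor $11$. We may therefore assume that $x_0\ge1/11$ and $x_{\ell+1}\ge\frac34x_\ell$.

During ages $[0,1]$, let the source update the first $\min\{n,2^{17}\}$ nodes uniformly. These nodes get $F_i\gtrsim1$. It remains to serve the blocks with $\ell\ge17$, so assume $n\ge 2^{17}$. We describe and analyze a policy for these blocks that starts at age $0$ with only the source fresh. Running it from age $1$ instead costs at most a factor $e^{\rho}$, because additional fresh nodes cannot delay any arrival.

*The policy.* For $\ell\ge17$, define
$$s_\ell=\log(x_\ell2^{\ell-6}),\qquad h_\ell=\begin{cases}\log(e/x_\ell),&\rho=1/2,\\1,&\rho>1/2.\end{cases}$$
Then $s_\ell\ge0$, $s_{\ell+1}-s_\ell\ge\log(3/2)$, and $s_\ell+h_\ell\le\tau$, where $\tau=\log(n/16)$. For $i\in B_\ell$, let
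$$v_i(t)=\frac{2^{-\ell}}{6\sqrt{h_\ell}}\,e^{-(t-s_\ell)/2}\,\mathbf 1\{s_\ell\le t\le s_\ell+h_\ell\}.$$
Let $v_i=0$ in the blocks with $\ell<17$. The spacing of the $s_\ell$ gives $\sum_iv_i(t)\le\frac16\sum_{k\ge0}(2/3)^{k/2}<1$. At age $t$, every sender updates each other end-node $i$ at rate
$$w_i(t)=v_i(t)+\frac1n\Big(1-\sum_jv_j(t)\Big).$$
Since $\sum_iw_i(t)=1$, the budgets are met.

*The waste.* Define $r_i(t)=\int_0^te^uv_i(u)\,du$ and $q_i(t)=\int_0^te^uw_i(u)\,du$. Then $r_i(t)\le q_i(t)\le r_i(t)+e^t/n$. For $i\in B_\ell$ with $\ell\geq17$, and $u\ge0$,
$$r_i(s_\ell+u)=\frac{x_\ell}{192\sqrt{h_\ell}}\big(e^{\min\{u,h_\ell\}/2}-1\big).\tag{3}$$
It follows that $r_i\le\sqrt e/192$, so $q_i\le1/4$ on $[0,\tau]$. It also follows that
$$\sum_{i\in B_\ell}\int_0^\infty e^{-t}r_i(t)^2\,dt\le\frac{64}{x_\ell}\cdot\frac{x_\ell^2(h_\ell+1)}{192^2\,h_\ell}\le\frac{x_\ell}8.$$
Integrating by parts and using $(a+b)^2\le2a^2+2b^2$, we get
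$$\sum_i\int_0^\tau e^{-t}(q_i^2)'\,dt=\sum_i\int_0^\infty e^{-t}q_i(\min\{t,\tau\})^2\,dt\le\frac28+\frac{4e^\tau}{n}=\frac12.\tag{4}$$

*The delivery probabilities.* Let $m_i(t)=\mathbb E[Y(t)\mathbf 1\{T_i\le t\}]$. A stale node $i$ becomes fresh at rate $w_iY$, so
$$p_i'=w_i\,(\mathbb E[Y]-m_i).\tag{5}$$
While $i$ is fresh, $Y\mathbf 1\{T_i\le t\}$ increases by one at rate at most $Y$. When $i$ becomes fresh, it jumps from $0$ to $Y+1$. Thus, (2) gives $m_i'\le m_i+2w_ie^{2t}$, and hence $m_i\le2e^tq_i$.

Let $y(t)=e^{-t}\mathbb E[Y(t)]$, so that $y(0)=1$. Summing (5) over $i$ gives
$$y'\ge-2\sum_iw_iq_i=-\sum_ie^{-t}(q_i^2)'.$$
By (4), $y\ge1/2$ on $[0,\tau]$. Now (5) gives $p_i'\ge q_i'(1/2-2q_i)$ on this interval, and therefore
$$p_i\ge q_i/2-q_i^2\ge q_i/4\ge r_i/4.$$
Inserting (3) into (1), we obtain, for $i\in B_\ell$,
$$F_i\gtrsim\frac{x_\ell^{1-\rho}\,2^{-\rho\ell}}{\sqrt{h_\ell}}\int_0^{h_\ell}e^{-\rho u}(e^{u/2}-1)\,du.$$
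For $\rho>1/2$, the integral is a positive constant. For $\rho=1/2$, it is at least $h_\ell/5$, since $h_\ell\ge1$. In both cases, $F_i\gtrsim(\phi_{\rm timed}(x_\ell)/i)^\rho$. ∎

## V. Freshness in Fixed-Rate Gossip Networks

### A. Upper Bound

A fixed network could try to imitate delivery windows by using the number of hops as a clock. Theorem 3 shows that no topology can obtain their benefit. For $\rho\ge1/2$, timed policies violate its conclusion, so the proof must use the fact that the rates are constant.

**Theorem 3.** *In a fixed network, let $\xi_i(\varepsilon)=\inf\{t:p_i(t)\ge\varepsilon\}$ for $0<\varepsilon<1$, with $\inf\emptyset=\infty$. Then*
$$\sum_{i=1}^ne^{-\xi_i(\varepsilon)}\le\frac{40}{\varepsilon}\log\frac4\varepsilon.\tag{6}$$
*Consequently, for $0<\rho<1$, there is a constant $K_\rho$, independent of the network and of $n$, such that $\sum_iF_i^{1/\rho}\le K_\rho$.*

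**Proof:** Let $P=(\lambda_{ij})$, a substochastic matrix indexed by $\{0,\dots,n\}$. Define row vectors $\mu(t)$ and $\kappa(t)$ by
$$\mu_i(t)=e^{-t}p_i(t),\qquad\kappa_i(t)=e^{-t}\sum_j\lambda_{ji}\,\mathbb P(T_j\le t,\,T_i\le t).$$
Since $p_i'=\sum_j\lambda_{ji}\mathbb P(T_j\le t<T_i)$, we have $\mu'=\mu(P-I)-\kappa$. Summing the coordinates gives $(\|\mu\|_1)'\le-\|\kappa\|_1$, and $\|\mu(0)\|_1=1$. Hence, the nonnegative vector
$$\nu=\mu(0)+\int_0^\infty\kappa(u)\,du$$
has $\|\nu\|_1\le2$.

Let $\gamma_m(t)=e^{-t}t^m/m!$ for $t\ge0$, and $\gamma_m(t)=0$ for $t<0$. Solving the differential equation gives
$$\mu(t)=\sum_{m\ge0}\Big(\gamma_m(t)\mu(0)-\int_0^\infty\gamma_m(t-u)\kappa(u)\,du\Big)P^m.\tag{7}$$

Set $h=\log(4/\varepsilon)>1$. Write $\Delta f(t)=f(t)-2f(t+h)+f(t+2h)$ and $\delta_m=\sup_{t\in\mathbb R}|\Delta\gamma_m(t)|$. Stirling's bound gives $0\le\gamma_m\le(m+1)^{-1/2}$, so $\delta_m\le2(m+1)^{-1/2}$.

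For $m\ge3$, Fourier inversion of the gamma density, integration by parts and Bernoulli's inequality give
$$|\gamma_m''|\le\frac1{2\pi}\int_{\mathbb R}\frac{\omega^2\,d\omega}{(1+\omega^2)^{(m+1)/2}}\le\frac1{2\pi(m-1)}\int_{\mathbb R}\frac{d\omega}{1+(m-1)\omega^2/2}\le(m-1)^{-3/2}.$$
Thus, $\delta_m\le h^2(m-1)^{-3/2}$. Using the first bound on $\delta_m$ up to $M=\lceil h^2\rceil+1$ and the second beyond it,
$$\sum_m\delta_m\le4\sqrt{M+1}+\frac{2h^2}{\sqrt{M-1}}\le10h.$$

Define $d_i=\sum_m\delta_m(\nu P^m)_i$. Then $\sum_id_i\le20h$, and (7) gives $\Delta\mu_i(t)\le d_i$ for all $t\ge0$. Since $0\le\mu_i(t)\le e^{-t}$,
$$p_i(t)\le e^t\big(2\mu_i(t+h)+d_i\big)\le\varepsilon/2+d_ie^t.$$
Therefore, $e^{-\xi_i(\varepsilon)}\le2d_i/\varepsilon$, which proves (6).

Finally, $F_i=\int_0^1e^{-\rho\xi_i(\varepsilon)}d\varepsilon$. Minkowski's integral inequality gives
$$\Big(\sum_iF_i^{1/\rho}\Big)^\rho\le\int_0^1\Big(\frac{40}\varepsilon\log\frac4\varepsilon\Big)^\rho d\varepsilon,$$
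and the right side is finite for $\rho<1$. ∎

Theorem 1(a) for the fixed class follows by taking $x_\ell=K_\rho^{-1}\sum_{j\in D_\ell}F_j^{1/\rho}$, with $D_\ell$ as in Section IV-A.

### B. Layered Networks

Both remaining constructions use rapidly growing layers. Let $A_0=\{0\},A_1,\dots,A_G$ be disjoint sets. For $g\geq 1$, suppose that each $i\in A_g$ is updated at rate $w_i\le30^{-g}$ by every node of $A_{g-1}$, and by no other node. Define
$$\sigma_g=\sum_{i\in A_g}w_i\le1,\qquad W_g(z)=\sum_{i\in A_g}e^{-zT_i}\quad(z>0).$$
The sums $W_g$ are analogues of the additive functionals in [12].

**Lemma 3.** *In such a network, $\mathbb E[W_g(z)]\le z^{-g}$ and $\mathbb E[W_g(1)^2]\le2$. Moreover, for $g\geq1$ and $i\in A_g$,*
$$\mathbb E[e^{-T_i}]\ge w_i\,(\sigma_1\cdots\sigma_{g-1}-1/8).\tag{8}$$

**Proof:** Let $\mathcal H$ denote the arrival times in the layers before $A_g$, and let $\Lambda(t)=\sum_{j\in A_{g-1}}(t-T_j)^+$. Given $\mathcal H$, the times $T_i$ for $i\in A_g$ are independent, and
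$$\mathbb E[e^{-zT_i}\mid\mathcal H]=z\int_0^\infty e^{-zt}\big(1-e^{-w_i\Lambda(t)}\big)dt\le\frac{w_iW_{g-1}(z)}z.\tag{9}$$
This proves the first bound by induction. Conditional independence also gives
$$\mathbb E[W_g(z)^2]\le z^{-2}\,\mathbb E[W_{g-1}(z)^2]+\mathbb E[W_g(2z)].$$
Hence, $z^{2g}\mathbb E[W_g(z)^2]\le\sum_{j=0}^g(z/2)^j$. In particular, $\mathbb E[W_g(1)^2]\le2$ and $\mathbb E[W_g(1/3)^2]\le1.2\cdot9^g$.

Since $u^+\le(3/e)e^{u/3}$, we have $\int_0^\infty e^{-t}\Lambda(t)^2dt\le4W_{g-1}(1/3)^2$. Applying $1-e^{-u}\ge u-u^2/2$ in (9) with $z=1$ gives
$$\mathbb E[e^{-T_i}]\ge w_i\big(\mathbb E[W_{g-1}(1)]-\eta_g\big),\qquad\eta_g=2.4\cdot9^{g-1}30^{-g}.$$
Summing over $i$ and using induction, $\mathbb E[W_g(1)]\ge\sigma_1\cdots\sigma_g-\sum_{j\le g}\eta_j$. Since $\sum_{j\ge1}\eta_j<1/8$, (8) follows. ∎

### C. Clustered Networks

We now attach a fully connected cluster to each layer. The layer plays the role of the cluster head in [4], [7].

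**Proof of Theorem 1(b), fixed class:** Let $b=2^{10}$. If $n<b^2$, uniform updates from the source suffice. Otherwise, choose $G\ge1$ with $b^{G+1}\le n<b^{G+2}$.

*The network.* Let $U_g=\{i:b^g\le i<b^{g+1}\}$ for $1\le g<G$, and let $U_G=\{i:b^G\le i\le n\}$. Each $U_g$ is a union of blocks, and its size $N_g$ satisfies $(b-1)b^g\le N_g\le b^{g+2}$. Divide $U_g$ into a layer $A_g$ of $30^g$ nodes and a cluster $Q_g$ containing the rest. Define
$$\theta_g=\frac14\Big(2^{-g}+\sum_{\ell:B_\ell\subseteq U_g}x_\ell\Big),$$
so that $\sum_g\theta_g\le1/2$. The rates are as follows.

- The source splits rate $1/2$ uniformly over $A_1$. It splits the other half uniformly over nodes $1,\dots,b-1$, which thus have $F_i\gtrsim1$.
- A node of $A_g$ updates each node of $Q_g$ at rate $\theta_g/N_g$. If $g<G$, it also splits rate $1-\theta_g$ uniformly over $A_{g+1}$.
- A node of $Q_g$ updates each other node of $U_g$ at rate $1/N_g$.

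All budgets are met. For now, delete all links from clusters to layers, which can only delay arrivals. Lemma 3 then applies with $\sigma_1\cdots\sigma_g\ge1/4$, so $\mathbb E[W_g(1)]\ge1/8$.

*Growth in one cluster.* Fix $g$, and write $N=N_g$, $\theta=\theta_g$ and $\beta=30^g/N$. Let $Z(t)$ and $X(t)$ count the fresh nodes in $A_g$ and $Q_g$, respectively. The count $X$ increases at rate
$$(X+\theta Z)(1-\beta-X/N).\tag{10}$$
Since $Z(t)\le e^tW_g(1)$, we have $\mathbb E[Z]\le e^t$ and $\mathbb E[Z^2]\le2e^{2t}$.

Given the path of $Z$, the process $X$ is dominated by a unit-rate Yule process with Poisson immigration at rate $\theta Z$. The family of one immigrant has mean size $e^u$ and second moment at most $2e^{2u}$ after time $u$. The dominating process therefore has conditional mean at most $\theta e^tW_g(1)$ and conditional variance at most $\theta e^{2t}W_g(2)$. Using $2^{-g}\le4\theta$, we get
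$$\mathbb E[X]\le\theta e^t,\qquad\mathbb E[X^2]\le(2\theta^2+\theta2^{-g})e^{2t}\le6\theta^2e^{2t}.$$
By the Cauchy–Schwarz inequality, $\mathbb E[(X+\theta Z)X]\le10\theta^2e^{2t}$. Hence, (10) gives
$$(e^{-t}\mathbb E[X])'\ge\theta e^{-t}\mathbb E[Z]-2\beta\theta-10\theta^2e^t/N.$$

Integrate up to $\tau=\log(N/(320\theta))>0$. Since $\int_0^\infty e^{-t}Z\,dt=W_g(1)$ and $Z\le\beta N$,
$$\frac{e^{-\tau}\mathbb E[X(\tau)]}{\theta}\ge\frac18-320\theta\beta-2\beta\tau-\frac1{32}\ge\frac1{16}.$$
The last step uses $\theta\le1/2$, $\tau\le22g$ and $\beta\le34^{-g}/1000$. Thus, $\mathbb E[X(\tau)]/N\ge1/5120$.

*Freshness.* By symmetry, each $i\in Q_g$ has $p_i(\tau)\ge1/5120$. The deleted links are independent of $X$. Restoring them gives, for each $i\in A_g$,
$$p_i(\tau+1)\ge\mathbb E[1-e^{-X(\tau)/N}]\ge1/10240.$$
For every $i\in B_\ell\subseteq U_g$, we have $\theta\ge x_\ell/4$ and $N\le b^2i$. Therefore,
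$$F_i\ge e^{-\rho(\tau+1)}p_i(\tau+1)\gtrsim(\theta/N)^\rho\gtrsim(x_\ell/i)^\rho.$$
This completes the proof of Theorem 1. ∎

### D. Rapidly Changing Sources

**Proof of Theorem 2:** For $\rho=1$, we have $a_j=1/(j+1)$, so Lemma 1 gives the upper bound.

For the construction, ignore the nodes with $f_i=0$ and let $S_k=\sum_{i\le k}f_i$. Since $\log(1+k)\le k/\sqrt{1+k}$,
$$f_k\le\frac{\log(k+1)}k\le(k+1)^{-1/2}\le e^{-S_k/2}.$$
The source updates each node $i$ with $S_i\le7$ at rate $f_i/14$. This uses at most half its budget and gives these nodes $F_i\ge f_i/15$.

The remaining nodes form the layers $A_g=\{i:7g<S_i\le7(g+1)\}$, $g\ge1$. In $A_g$, we have $f_i\le e^{-7g/2}\le30^{-g}$. Since every $f_i<1$, the sum $M_g=\sum_{i\in A_g}f_i$ is at most $8$. It is at least $6$ except possibly in the last layer.

Set $w_i=f_i/8$ in the last layer and $w_i=f_i/M_g$ in the others, and then halve the rates into $A_1$. All budgets are met, and every product $\sigma_1\cdots\sigma_{g-1}$ in (8) is at least $1/2$. Hence, $F_i=\mathbb E[e^{-T_i}]\ge w_i/8\ge f_i/128$.

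For $\rho>1$, the identity $(\rho-1)a_j=ja_{j-1}-(j+1)a_j$, with $a_0=1$, telescopes to $\sum_ja_j\le1/(\rho-1)$. Lemma 1 then gives the upper bound. The disconnected network with $\lambda_{0i}=f_i$ achieves $F_i=f_i/(f_i+\rho)\ge f_i/(1+\rho)$. ∎

## VI. Conclusion

We determined the binary freshness vectors achievable by push gossip with equal per-node rate limits, for fixed, timed and feedback policies, up to factors depending only on $\rho$. With equal requirements, the fully connected network of [4] is order optimal in all three classes. With unequal requirements, timestamps give an unbounded gain over fixed rates exactly when $1/2\le\rho<1$, and feedback does so exactly when $\rho<1$.

Our constants are large and unoptimized, so the separations are asymptotic statements. We leave open the sharp constants, and the corresponding regions when links must be bidirectional or the source must update all nodes uniformly.

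## References

[1] S. K. Kaul, R. D. Yates, and M. Gruteser. Real-time status: How often should one update? In *IEEE Infocom*, 2012.

[2] J. Cho and H. Garcia-Molina. Effective page refresh policies for web crawlers. *ACM Transactions on Database Systems*, 28(4):390–426, 2003.

[3] R. D. Yates. The age of gossip in networks. In *IEEE ISIT*, 2021.

[4] M. Bastopcu, B. Buyukates, and S. Ulukus. Gossiping with binary freshness metric. In *IEEE Globecom Workshops*, 2021. arXiv:2107.14218.

[5] I. Hasan and A. Arafa. RC-Gossip: Information freshness in clustered networks with rate-changing gossip. 2025. arXiv:2508.02657.

[6] T. J. Maranzatto and M. Michelen. Age of gossip from connective properties via first passage percolation. 2024. arXiv:2409.12710.

[7] B. Buyukates, M. Bastopcu, and S. Ulukus. Version age of information in clustered gossip networks. *IEEE Journal on Selected Areas in Information Theory*, 3(1):85–97, 2022.

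[8] P. Mitra and S. Ulukus. A learning based scheme for fair timeliness in sparse gossip networks. 2023. arXiv:2310.01396.

[9] P. Mitra and S. Ulukus. Age-aware gossiping in network topologies. *IEEE Transactions on Communications*, 72(11):7032–7046, 2024.

[10] P. Kaswan and S. Ulukus. Timely gossiping with file slicing and network coding. 2022. arXiv:2202.00649.

[11] G. Fibich and T. Levin. Universal bounds for spreading on networks. 2023. arXiv:2312.05450.

[12] J. D. Biggins. Martingale convergence in the branching random walk. *Journal of Applied Probability*, 14(1):25–37, 1977.
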